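\documentclass[11pt]{amsart}
\usepackage{fullpage,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\PD}{{\rm PD}}
\newcommand{\mlt}{{\rm mlt}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\Risk}{\operatorname{Risk}}

\title{Accuracy of maximum likelihood estimation near the threshold for Gaussian group models}
\author{Claude}
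\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Gaussian model attached to any real or complex Zariski closed matrix group that is self-adjoint and contains the scalars. Let $k$ be its dimension, and let $\mlt_u$ be the sample size from which the Maximum Likelihood Estimate (MLE) is almost surely unique. We show that this algebraic threshold controls statistical accuracy, with constants that depend neither on the group nor on the representation. For $m>\max(\mlt_u+2,125)$ samples and Bhattacharyya loss, the minimax risk has order $k/m$, the expected log-likelihood ratio is $O(k)$, and the risk of the MLE is $O(k/(m-\mlt_u))$. The last bound is attained by some models, so close to the threshold the MLE can miss the minimax rate by an unbounded factor. The proofs combine integration over group orbits with the index of a representation and castling transforms.
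\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Anyone who fits a structured covariance matrix by maximum likelihood faces two questions about the sample size. When does the estimate exist, and when is it close to the truth?

For Gaussian group models, the first question belongs to invariant theory, by the work of Am\'endola, Kohn, Reichenbach and Seigal \cite{AKRS}. Derksen and Makam \cite{DM} answered it for matrix normal models and for proportional covariance matrices, completing results of Drton, Kuriki and Hoff \cite{DKH}. Tensor normal models and star quivers were treated afterwards in \cite{DMW,FM}. The thresholds found in these papers are often far smaller than the dimension of the data. However, they come from statements about generic orbits, which carry no error bound.

The second question has been approached one model at a time. Franks, Oliveira, Ramachandran and Walter \cite{FORW} obtained rates for matrix normal models that are optimal up to logarithmic factors. For $m$ tensors of format $d_1\times\dots\times d_r$, they obtained nearly optimal rates when $md_1\cdots d_r\geq Cr^2d_{\max}^3$. He and Cheng \cite{HC} weakened this condition to $md_1\cdots d_r\geq Cr^2d_{\max}^2$. These proofs rest on the expansion of random quantum channels. They use the Kronecker structure and a large constant $C$, and do not reach the neighborhood of the existence threshold.

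\subsubsection*{\bf Summary of our main results}
We show that an answer to the first question yields an answer to the second, for all self-adjoint Gaussian group models at once. Measure the error by the Bhattacharyya distance, and suppose that the sample size is more than $125$ and at least three above the threshold. Then the risk of the MLE is at most an absolute constant times
$$
\frac{\text{number of parameters}}{\text{number of samples in excess of the threshold}}.
$$
We show that this bound cannot be improved in general. In the same range we determine the minimax risk of every such model up to absolute constants.

\subsection{Gaussian group models}
Let $\PD_n$ be the cone of real positive definite $n\times n$ matrices. Let $G\subseteq\GL_n(\R)$ be a Zariski closed subgroup that is stable under transposition and contains the non-zero scalars. Throughout this paper, a {\em Gaussian group model} is the family of centered Gaussians whose concentration matrices form the set
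$$
\M=\{g^\top g\ |\ g\in G\}\subseteq\PD_n
$$
for such a group. These are the hypotheses under which \cite{AKRS} relates MLEs to stability. Complex models are included by identifying $\C^n$ with $\R^{2n}$. Examples are matrix and tensor normal models, the model given by any quiver and dimension vector, the matrices invariant under a given group of orthogonal symmetries, and Kronecker products of these.

We arrange $m$ samples as the columns of a matrix $Y\in\Mat_{n,m}$. Up to a constant, the log-likelihood is
$$
l_Y(\Psi)=\frac m2\log\det\Psi-\frac12\Tr(Y^\top\Psi Y),
$$
and an MLE $\widehat\Psi$ is a maximizer on $\M$. As in \cite{DM}, $\mlt_u=\mlt_u(\M)$ is the least integer such that a unique MLE exists almost surely for every $m\geq\mlt_u$.

\subsection{Risk and main results}
Our loss function is
$$
D(\Psi,\Psi')=2\log\det\frac{\Psi+\Psi'}2-\log\det\Psi-\log\det\Psi',
$$
which is four times the Bhattacharyya distance between the two Gaussians. If $e^{a_1},\dots,e^{a_n}$ are the eigenvalues of $\Psi^{-1}\Psi'$, then $D=2\sum_j\log\cosh(a_j/2)$. Thus $D$ is comparable to $\sum_j\min(a_j^2,|a_j|)$, and it agrees with the Kullback--Leibler divergence to second order.

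We denote the true concentration matrix by $\Psi_*$. An estimator $\widetilde\Psi$ takes values in $\M$ and may be randomized. Its risk is
$$
\Risk(\widetilde\Psi)=\sup_{\Psi_*\in\M}\E\, D(\widetilde\Psi,\Psi_*).
$$
The letters $c$ and $C$ always denote positive absolute constants, whose values may change from line to line.

\begin{theorem}\label{thm:main}
Let $\M$ be a Gaussian group model of dimension $k$, and let $m>\max(\mlt_u+2,125)$. Then:
\begin{enumerate}
\item the minimax risk satisfies $\ \displaystyle c\,\frac km\leq\inf_{\widetilde\Psi}\Risk(\widetilde\Psi)\leq C\,\frac km$;
\item for every $\Psi_*\in\M$, we have $\E\,[\,l_Y(\widehat\Psi)-l_Y(\Psi_*)\,]\leq Ck$;
\item the MLE satisfies $\ \displaystyle\Risk(\widehat\Psi)\leq C\,\frac{k}{m-\mlt_u}$.
\end{enumerate}
\end{theorem}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, if $m\geq(1+\varepsilon)\,\mlt_u$ with $0<\varepsilon\leq1$, then the risk of the MLE is within a factor $C/\varepsilon$ of the minimax risk.
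\end{corollary}

The difference between the denominators in (1) and (3) is a property of the MLE itself.

\begin{theorem}\label{thm:sharp}
For all integers $t,m$ with $2\leq t<m<2t$, there are Gaussian group models of arbitrarily large dimension $k$ such that $\mlt_u=t$ and $\Risk(\widehat\Psi)\geq ck/(m-t)$.
\end{theorem}

For $m\geq2\,\mlt_u$, part (3) of Theorem~\ref{thm:main} is sharp by part (1). The models in Theorem~\ref{thm:sharp} also explain our choice of loss. The results of \cite{FORW,HC} concern stronger losses, such as the squared Fisher--Rao distance, and they do not follow from ours. For general group models, however, the squared Fisher--Rao error of the MLE has no bound that is linear in $k$, see Remark~\ref{rem:FR}.

Our first step is a tail bound away from the threshold. Let $\fp$ be the space of symmetric matrices in the Lie algebra of $G$, and let $X_1,\dots,X_k$ be a basis of $\fp$ that is orthonormal for the Frobenius norm $\|\cdot\|$. We set
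\begin{equation}\label{eq:kappa}
\Omega=X_1^2+\dots+X_k^2,\qquad\kappa=\kappa(\fp)=\|\Omega\|_{\rm op}.
\end{equation}
These do not depend on the basis, and $\Tr\Omega=k$.

\begin{theorem}\label{thm:far}
Let $\M$ be a Gaussian group model of dimension $k$, and let $m\geq5\kappa$. Then a unique MLE exists almost surely. For every $\Psi_*\in\M$ and $x>0$, with probability at least $1-e^{-x}$,
$$
l_Y(\widehat\Psi)-l_Y(\Psi_*)+mD(\widehat\Psi,\Psi_*)\leq C(k+x).
$$
\end{theorem}

We always have $\kappa\leq2\,\mlt_u+5$ (Corollary~\ref{cor:kappa}). For tensor normal models, $\kappa\leq\sum_id_i^2/\prod_id_i$, so Theorem~\ref{thm:far} often applies to a single sample. We prove no upper bound on the risk in the remaining window $\mlt_u\leq m\leq\max(\mlt_u+2,125)$ when $m<5\kappa$.

\subsection{Methods}
We bound the maximum of the likelihood by its integral over $\M$. Taking the expectation of the square root of the likelihood is a classical way to control such integrals \cite{IH,Zhang}. Here it succeeds when $m\geq5\kappa$, but near the threshold the volume of $\M$ can grow too fast. Using the index of Andreev, Vinberg and Elashvili \cite{AVE}, we show that the excess growth comes only from classical simple factors of $G$ acting through their defining representations. Each such factor acts inside a matrix normal model. A castling transform \cite{SK,DMW} moves that model far from its threshold, and this gives a rough equivariant estimator for the factor.

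We then compare the likelihood with a penalized likelihood built from the rough estimators. The comparison is a form of the optimality of the Haar posterior among equivariant procedures, see \cite{Eaton}. Finally we average over training samples, as in the geometric intrinsic Bayes factor of Berger and Pericchi \cite{BP}.

\subsection{Organization}
Section~\ref{sec:geom} collects geometric preliminaries. Section~\ref{sec:int} contains the integral estimates, the proof of Theorem~\ref{thm:far}, and the minimax lower bound. We isolate the classical factors in Section~\ref{sec:index} and estimate them in Section~\ref{sec:castling}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main} and Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp}.

\section{Geometry of Gaussian group models}\label{sec:geom}

\subsection{The model as a symmetric space}
We use standard facts on symmetric spaces, for which we refer to \cite{Helgason}. The Cartan decomposition of $G$ gives $\M=\exp(\fp)$, and we have $[[\fp,\fp],\fp]\subseteq\fp$. In this section and the next, $\fp$ may be any space of symmetric matrices with the latter property, and $k=\dim\fp$. Only Lemma~\ref{lem:exist} and Theorem~\ref{thm:far} use that $I\in\fp$.

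Give a tangent vector $\dot\Psi$ at $\Psi$ the length $\|\Psi^{-1/2}\dot\Psi\Psi^{-1/2}\|$. Then $\M$ is a complete totally geodesic submanifold of $\PD_n$ of non-positive curvature. All integrals over $\M$ are with respect to Riemannian volume. For $\Psi\in\M$, congruence by $\Psi^{1/2}$ is an isometry of $\M$. The map
$$
\fp\longrightarrow\M,\qquad X\longmapsto\Psi_X:=\Psi^{1/2}e^X\Psi^{1/2}
$$
is the exponential map at $\Psi$. It is a diffeomorphism with Jacobian at least $1$.

The MLE is equivariant under these congruences, and $D$ is invariant under simultaneous congruence and under simultaneous inversion. So, when studying an equivariant estimator, we may and do assume that $\Psi_*=I$. The entries of $Y$ are then independent standard Gaussians. We abbreviate
$$
\ell(\Psi)=l_Y(\Psi)-l_Y(I),\qquad D(\Psi)=D(\Psi,I).
$$
The function $\ell$ is analytic and concave along geodesics, see \cite{Wiesel}. A Gaussian integral gives
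\begin{equation}\label{eq:aff}
\E\,e^{\ell(\Psi)/2}=e^{-mD(\Psi)/4}.
\end{equation}

\subsection{The loss function}

\begin{lemma}\label{lem:loss}
The following hold.
\begin{enumerate}
\item $D(\Psi,\Psi'')\leq2D(\Psi,\Psi')+2D(\Psi',\Psi'')$.
\item If $R$ has full row rank, then $D(R\Psi R^\top,R\Psi'R^\top)\leq D(\Psi,\Psi')$.
\item The function $t\mapsto D(\Psi_{tX})$ is convex.
\item If the symmetric matrices $A,A'$ commute and $A'$ has trace zero on every eigenspace of $A$, then $D(e^A)\leq D(e^{A+A'})$.
\item If $\det\Psi=1$ and $a\in\R$, then $D(\Psi)\leq4D(e^a\Psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sra \cite{Sra} proved that $\sqrt D$ is a metric on $\PD_n$, which gives (1). For (2), regard the matrices as covariances, and recall that applying a map to two random variables does not increase their Bhattacharyya distance. For (3), note that $\det(I+\Psi_{tX})$ is a non-negative combination of exponentials in $t$, while $\log\det\Psi_{tX}$ is affine. Part (4) is Jensen's inequality for $\log\cosh$ on each eigenspace. By (4), $D(e^aI)\leq D(e^a\Psi)$. Since $D(\Psi)=D(e^a\Psi,e^aI)$, part (5) follows from (1).
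\end{proof}

\subsection{The number $\kappa$}
The matrix $\Omega$ in \eqref{eq:kappa} is additive under orthogonal sums of spaces of symmetric matrices. In particular, it is monotone under inclusion.

\begin{example}\label{ex:kron}
Let $\F$ be $\R$, $\C$ or the quaternions, and let $d=\dim_\R\F$. Let the Hermitian $N\times N$ matrices act on $\Mat_{N,w}(\F)=\R^{dNw}$ from the left. Then $\Omega$ is a Hermitian matrix commuting with all unitary matrices, so it is a scalar. Its real trace is at most $dN^2$, and hence $\kappa\leq N/w$.

Adding the traceless Hermitian $w\times w$ matrices acting from the right gives the matrix normal model over $\F$. It therefore has $\kappa\leq N/w+w/N$. The same argument gives the bound for tensor normal models stated in the introduction.
\end{example}

The proof of the next lemma is the pairing argument familiar from the non-commutative Khintchine inequality \cite{Buchholz}.

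\begin{lemma}\label{lem:mgf}
Let $X=\sqrt\tau\sum_a\xi_aX_a$, where the $\xi_a$ are independent standard Gaussians. If $\tau\kappa\leq1$, then $\E\,e^X\preceq I+\tau\Omega$.
\end{lemma}

\begin{proof}
Define $T:\R^n\to\R^n\otimes\R^k$ by $Tv=\sum_aX_av\otimes e_a$, so that $T^\top T=\Omega$. By Wick's formula, $\tau^{-j}\E X^{2j}$ is a sum over the $(2j)!/(2^jj!)$ pairings of $2j$ letters. Read the term of one pairing from right to left. The first letter of each pair applies $T$ and creates a tensor factor $\R^k$. The second letter applies $T^\top$ and removes that factor. Each operation has norm $\sqrt\kappa$, so the quadratic form of the term at $v$ is at most $\kappa^{j-1}\|Tv\|^2$. Odd moments vanish, and therefore
\[
\E\,e^X\preceq I+\sum_{j\geq1}\frac{\tau^j\kappa^{j-1}}{2^jj!}\,\Omega\preceq I+\tau\Omega.\qedhere
\]
\end{proof}

\section{Integrals over the model}\label{sec:int}

\subsection{An upper bound}
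The following inequality measures the volume growth of $\M$ against the loss.

\begin{lemma}\label{lem:vol}
For every $s>0$, we have $\displaystyle\int_\M e^{-(s+\kappa)D}\leq(4\pi/s)^{k/2}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\fp$. For $\Psi=e^A\in\M$, put
$$
T(\Psi)=\Pi\big(2\tanh(A/2)\big)=\Pi\big(2I-4(I+\Psi)^{-1}\big).
$$
As a function of $A\in\fp$, this is the gradient of the strictly convex function $4\Tr\log\cosh(A/2)$. Hence $T:\M\to\fp$ is injective.

The derivative of $X\mapsto T(\Psi_X)$ at $0$ is $X\mapsto\Pi(BXB)$, where $B=\cosh(A/2)^{-1}$. Choose $X_1,\dots,X_k$ to be eigenvectors of this self-adjoint operator on $\fp$. On the space of all symmetric matrices, $X\mapsto BXB$ is positive definite, with logarithm $X\mapsto(\log B)X+X\log B$. By Jensen's inequality, the Jacobian of $T$ satisfies
$$
\log{\rm Jac}\,T=\sum_a\log\Tr(X_aBX_aB)\geq2\Tr(\Omega\log B)\geq-\kappa D(\Psi).
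$$
Since $\tanh^2x\leq2\log\cosh x$, we also have $\|T(\Psi)\|^2\leq4D(\Psi)$. Thus
\[
\int_\M e^{-(s+\kappa)D}\leq\int_\M e^{-s\|T\|^2/4}\,{\rm Jac}\,T\leq\int_\fp e^{-s\|X\|^2/4}\,dX=(4\pi/s)^{k/2}.\qedhere
\]
\end{proof}

\subsection{From integrals to maxima}

\begin{lemma}\label{lem:exist}
Suppose $I\in\fp$ and $Y\neq0$. If $\int_\M e^{\theta\ell}<\infty$ for some $\theta>0$, then there is a unique MLE.
\end{lemma}

\begin{proof}
On each ray $\R_{>0}\Psi$, the maximum of $\ell$ is attained where $\Tr(Y^\top\Psi Y)=mn$. So it suffices to maximize over the closed non-empty set
$$
\mathcal K=\{\Psi\in\M\ |\ \Tr(Y^\top\Psi Y)=mn,\ \ell(\Psi)\geq0\}.
$$
For any $\Psi\in\M$, with $Z=\Psi^{1/2}Y$, we have
\begin{equation}\label{eq:shift}
\ell(\Psi_X)=\ell(\Psi)+\frac m2\Tr X-\frac12\Tr\big(Z^\top(e^X-I)Z\big).
\end{equation}
Hence $\ell$ is uniformly bounded below on the unit balls centered in $\mathcal K$. All these balls have the same volume, so there is no infinite disjoint family of them. Thus $\mathcal K$ is compact, and the set of MLEs is non-empty and compact.

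If there were two MLEs, then $\ell$ would be constant on the geodesic segment between them. By analyticity it would be constant on the whole geodesic, contradicting compactness.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $0<\theta\leq1$, $\lambda\geq0$ and $0<\tau\leq1/(4\kappa)$. Put
$$
L=\log\int_\M e^{\theta\ell+\lambda D}\ -\ \frac k2\log\tau\ +\ \tau\Tr(Y^\top\Omega Y).
$$
Then $L\geq0$. If $\widehat\Psi$ is an MLE, then $L\geq\frac\theta2\,\ell(\widehat\Psi)+\lambda D(\widehat\Psi)$.
\end{lemma}

\begin{proof}
Fix $\Psi\in\M$, put $Z=\Psi^{1/2}Y$, and let $X$ be as in Lemma~\ref{lem:mgf}. The entropy of $X$ is $\frac k2\log(2\pi e\tau)\geq\frac k2\log\tau$. Since the exponential map has Jacobian at least $1$, Jensen's inequality gives
\begin{align}
\log\int_\M e^{\theta\ell+\lambda D}-\frac k2\log\tau
&\geq\E_X\big[\theta\ell(\Psi_X)+\lambda D(\Psi_X)\big]\notag\\
&\geq\theta\ell(\Psi)+\lambda D(\Psi)-\frac{\theta\tau}2\Tr(Z^\top\Omega Z).\label{eq:smooth}
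\end{align}
The second line uses \eqref{eq:shift}, Lemma~\ref{lem:mgf}, and Lemma~\ref{lem:loss}(3) together with the symmetry of $X$. Taking $\Psi=I$ proves $L\geq0$.

Now take $\Psi=\widehat\Psi=e^A$. The derivative of $\ell(e^{tA})$ vanishes at $t=1$, which says that $m\Tr A=\Tr(Z^\top AZ)$. From $e^{-a}-1+a\geq(e^{-a/2}-1)^2$, we obtain
$$
2\ell(\widehat\Psi)=\Tr\big(Z^\top(e^{-A}-I+A)Z\big)\geq\|Y-Z\|^2.
$$
Consequently $\Tr(Z^\top\Omega Z)\leq2\Tr(Y^\top\Omega Y)+4\kappa\,\ell(\widehat\Psi)$. Substitute this in \eqref{eq:smooth} and use $\tau\kappa\leq1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:far}]
Since $m/4-m/40-\kappa\geq m/40$, equation \eqref{eq:aff} and Lemma~\ref{lem:vol} give
$$
\E\int_\M e^{\ell/2+mD/40}\leq(160\pi/m)^{k/2}.
$$
By Lemma~\ref{lem:exist}, a unique MLE exists almost surely. Moreover,
$$
\E\,e^{\Tr(Y^\top\Omega Y)/m}=\det(I-2\Omega/m)^{-m/2}\leq e^{2k}.
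$$
Apply Lemma~\ref{lem:smooth} with $\theta=1/2$, $\lambda=m/40$ and $\tau=1/m$. The Cauchy--Schwarz inequality gives $\E\,e^{L/2}\leq e^{Ck}$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{A lower bound for all estimators}

\begin{proposition}\label{prop:lower}
For every $m\geq1$ and every estimator, $\Risk(\widetilde\Psi)\geq k/(32(m+\kappa))$.
\end{proposition}

\begin{proof}
Draw $\Psi_*=e^X$, with $X$ as in Lemma~\ref{lem:mgf} and $\tau=1/(m+\kappa)$. Its density on $\M$ is at most $(2\pi\tau)^{-k/2}$. Let $P$ be the joint law of $\Psi_*$ and the sample. Let $Q$ be the law under which the sample is instead standard Gaussian and independent of $\Psi_*$. Then
$$
{\rm KL}(P\|Q)=\frac m2\,\E\Tr(e^{-X}-I+X)\leq\frac{m\tau k}2\leq\frac k2.
$$
Put $s=2e^2/\tau$ and $f=-(s+\kappa)D(\widetilde\Psi,\Psi_*)$. By Lemma~\ref{lem:vol} and the homogeneity of $\M$, we have $\E_Qe^f\leq(2/(s\tau))^{k/2}=e^{-k}$. Hence
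$$
\E_Pf\leq{\rm KL}(P\|Q)+\log\E_Qe^f\leq-k/2.
$$
It remains to note that $s+\kappa\leq16(m+\kappa)$.
\end{proof}

\section{Simple factors of small index}\label{sec:index}

We return to a Gaussian group model, and write $V=\R^n$. Replacing $G$ by its identity component does not change $\M$, so from now on $G$ is connected. Its Lie algebra $\fg$ is the sum of its center $\mathfrak z$ and its simple ideals, all of which are stable under transposition. This gives an orthogonal decomposition into commuting subspaces,
\begin{equation}\label{eq:dec}
\fp=(\mathfrak z\cap\fp)\oplus\bigoplus_\fs(\fs\cap\fp),
\end{equation}
where $\fs$ runs over the non-compact simple ideals.

The {\em index} $\iota(\fs)>0$ is the ratio of the form $\Tr_V(XX')$ to the Killing form on $\fs$. It equals the index, in the sense of \cite{AVE}, of $V\otimes\C$ for each simple ideal of $\fs\otimes\C$. We first show that $\kappa$ can be large only if some index is small.

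\begin{lemma}\label{lem:casimir}
Let $\beta>0$. Let $\fg'$ be the sum of $\mathfrak z\cap\fp$ and of some simple ideals of index at least $1/\beta$. Then $\kappa(\fg'\cap\fp)\leq\beta+1$.
\end{lemma}

\begin{proof}
Let $X_a$ and $K_b$ be orthonormal bases of the symmetric and skew-symmetric parts of $\fg'$. Then
$$
\Omega=\sum X_a^2\preceq\sum X_a^2-\sum K_b^2.
$$
The right side is the Casimir operator of $\fg'$ for the trace form. Its eigenvalues are $(\mu,\mu)+\sum_{\alpha>0}(\alpha,\mu)$, where $\mu$ runs over the highest weights of $V\otimes\C$ and $\alpha$ over the positive roots. Here $(\cdot,\cdot)$ is dual to the trace form, and is positive definite on the real span of the weights.

Let $\mu\neq0$ be a highest weight. The definition of the trace form and the hypothesis on indices give
$$
\sum_\nu(\nu,\mu)^2=(\mu,\mu),\qquad2\sum_{\alpha>0}(\alpha,\mu)^2\leq\beta(\mu,\mu),
$$
where $\nu$ runs over all weights with multiplicity. Put $x_\alpha=(\alpha,\mu)/(\mu,\mu)\geq0$. If $x_\alpha>0$, then $\mu-\alpha$ is a weight. Summing over these $\alpha$, we get
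$$
(\mu,\mu)\Big(1+\sum(1-x_\alpha)^2\Big)\leq1,\qquad2(\mu,\mu)\sum x_\alpha^2\leq\beta.
$$
Since $x\leq(1-x)^2+2x^2$ for all real $x$, the eigenvalue $(\mu,\mu)(1+\sum x_\alpha)$ is at most $1+\beta$.
\end{proof}

We need one consequence of the table of indices in \cite{AVE}. {\em A non-trivial irreducible representation of a complex simple Lie algebra with index less than $1/6$ is the defining representation of $\mathfrak{sl}_N$, $\mathfrak{so}_N$ or $\mathfrak{sp}_N$ on $\C^N$, or its dual.} The respective indices are $1/(2N)$, $1/(N-2)$ and $1/(N+2)$.

\begin{proposition}\label{prop:classical}
Let $\fs$ be a non-compact simple ideal with $\iota(\fs)<1/6$. Then there is an orthogonal decomposition of $\fs$-modules
$$
V=U^{\oplus w}\oplus(U^*)^{\oplus w'}\oplus V^\fs,\qquad w\geq1,\quad w\geq w'\geq0,
$$
where $V^\fs$ is trivial and $U=\F^N$ with its standard inner product, for $\F$ equal to $\R$, $\C$ or the quaternions. The commutant of $\fs$ on $U$ is $\F$. Either $\fs$ acts as $\mathfrak{sl}_N(\F)$ and $U^*\not\cong U$, or it acts as the algebra of traceless infinitesimal isometries of a non-degenerate form and $w'=0$. Moreover:
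\begin{enumerate}
\item $\iota(\fs)\geq w/(2N)$;
\item $k_\fs:=\dim(\fs\cap\fp)$ is at least $cN^2$, unless the form is Hermitian with matrix $J={\rm diag}(I_p,-I_q)$ and $1\leq q\leq N/1000$, in which case $k_\fs\geq qN/2$;
\item $\mlt_u\geq(N-1)/w$.
\end{enumerate}
\end{proposition}

\begin{proof}
The index is additive over direct sums. So, for each simple ideal of $\fs\otimes\C$, all non-trivial constituents of $V\otimes\C$ are defining representations or their duals. If there are two such ideals, no constituent is non-trivial for both, since it would have index at least $1/2$. The classification of real forms \cite[Chapter X]{Helgason} leaves the following cases, where $d=\dim_\R\F$.
$$
\begin{array}{c|c|c}
\fs&\iota(\fs)&k_\fs\\\hline
\mathfrak{sl}_N(\F)&(w+w')/(2N)&N-1+dN(N-1)/2\\
\mathfrak{so}(p,q),\ \mathfrak{su}(p,q),\ \mathfrak{sp}(p,q)&w/(N-2),\ w/N,\ w/(N+1)&dpq\\
\mathfrak{so}_N(\C),\ \mathfrak{so}^*(2N)&w/(N-2),\ w/(N-1)&N(N-1)/2,\ N(N-1)\\
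\mathfrak{sp}_N(\R),\ \mathfrak{sp}_N(\C)&w/(N+2)&N(N+2)/4,\ N(N+1)/2
\end{array}
$$
Since $\fs$ is stable under transposition, Schur's lemma allows us to make all identifications isometric, and to normalize a Hermitian form so that $J^2=I$ and $p\geq q$. This proves everything except (3).

Suppose $mw\leq N-2$. A sample gives at most $N-2$ vectors in $U$ and at most $N-2$ covectors. In the case of $\mathfrak{sl}_N(\F)$, generically $U$ is the direct sum of a subspace containing the vectors and a plane killed by the covectors. In the other cases $U$ contains a hyperbolic plane, because $\fs$ is non-compact. Spanning the orthogonal complement of such a plane is an open condition on $N-2$ vectors. So, with positive probability, the sample is orthogonal to some hyperbolic plane.

In both situations, with positive probability $Y$ is fixed by a subgroup of $G$ that acts on a plane in $U$ as ${\rm diag}(e^x,e^{-x})$, $x\in\R$, and trivially on a complement. This subgroup is unbounded and preserves $l_Y$, so there is no unique MLE. This proves (3).
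\end{proof}

\begin{corollary}\label{cor:kappa}
Every Gaussian group model satisfies $\kappa\leq2\,\mlt_u+5$.
\end{corollary}

\begin{proof}
By parts (1) and (3) above, every non-compact simple ideal has $1/\iota(\fs)\leq\max(6,\,2\,\mlt_u+2)$. Apply Lemma~\ref{lem:casimir}.
\end{proof}

\section{Estimating a classical factor}\label{sec:castling}

Fix $\fs$ as in Proposition~\ref{prop:classical}, and let $G_\fs$ be the corresponding connected group acting on $U$. We identify $U^{\oplus w}$ with $\Mat_{N,w}(\F)$. The group $G$ is generated by the subgroup with Lie algebra $\fs$ and its centralizer. So each element of $G$ acts on this space by
\begin{equation}\label{eq:action}
Y\longmapsto gYh,\qquad g\in G_\fs,\quad h\in\GL_w(\F).
\end{equation}
We write $\dag$ for the conjugate transpose and $d=\dim_\R\F$. Traces, determinants and $D$ always refer to the underlying real operators. A matrix over $\F$ is {\em standard Gaussian} if its real coordinates are independent standard Gaussians.

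In this section we assume
$$
N\geq12w,\qquad r=\lceil N/w\rceil+1.
$$
An {\em equivariant estimator} is a measurable map $\widehat\Sigma$, from an invariant subset of full measure in $\Mat_{N,w}(\F)^r$ to the positive definite operators on $U$, such that
$$
\widehat\Sigma(gY_1h,\dots,gY_rh)=g\,\widehat\Sigma(Y_1,\dots,Y_r)\,g^\dag
$$
for $g,h$ as in \eqref{eq:action}.

\begin{proposition}\label{prop:pilot}
There is an equivariant estimator such that $\E\,D(\widehat\Sigma)\leq Ck_\fs/N$ for independent standard Gaussian $Y_1,\dots,Y_r$.
\end{proposition}

\subsection{Castling}

\begin{lemma}\label{lem:castle}
There is an equivariant estimator $\widehat\Sigma_1$ with $\E\,D(\widehat\Sigma_1)^2\leq CN^2$.
\end{lemma}

\begin{proof}
The matrix $Y=[Y_1\ \cdots\ Y_r]$ almost surely has rank $N$. Its kernel then has dimension $N'=rw-N$, and $w\leq N'<2w$. Write a basis of the kernel as the columns of a matrix with blocks $R_1,\dots,R_r\in\Mat_{w,N'}(\F)$, so that $\sum_jY_jR_j=0$.

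Regard $R_1,\dots,R_r$ as a sample for the matrix normal model on $\Mat_{w,N'}(\F)$. Let $B$ be the $w\times w$ factor of the maximum likelihood covariance matrix, scaled to have determinant one. By equivariance of the MLE, neither its unique existence nor the value of $B$ depends on the basis.

The kernel of $Y$ is uniformly distributed on the Grassmannian, and so is the column span of a standard Gaussian matrix. To find the law of $B$, we may therefore take the $R_j$ to be standard Gaussian. The new model has dimension at most $20w^2$, and $\kappa\leq5/2$ by Example~\ref{ex:kron}. Since $r\geq13$, Theorem~\ref{thm:far} applies. Thus $B$ is defined almost surely, and the loss of the MLE has $L^2$-norm at most $Cw^2/r$. By parts (4) and (5) of Lemma~\ref{lem:loss}, that loss is at least $N'D(B)/4$. Hence
$$
\|D(B)\|_{L^2}\leq Cw/r.
$$

Put $S=\sum_jY_jBY_j^\dag$, and let $\widehat\Sigma_1$ be its multiple of determinant one. Under \eqref{eq:action}, $R_j$ is replaced by $h^{-1}R_j$, and $B$ by a multiple of $h^{-1}B(h^{-1})^\dag$. Since $\det g=1$, the estimator $\widehat\Sigma_1$ is equivariant. By Lemma~\ref{lem:loss}(2), we have $D(S,YY^\dag)\leq rD(B)$, and the latter has $L^2$-norm at most $Cw$.

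Finally, let $W=YY^\dag/(drw)$. Then $D(W)\leq\Tr W-\log\det W$, and $\|\Tr W\|_{L^2}\leq CN$. Gram--Schmidt orthogonalization of the rows of $Y$ shows that $\log\det W$ is distributed as
$$
d\sum_{j=1}^N\log\frac{\chi^2_{d(rw-j+1)}}{drw}.
$$
We have $\|\log(\chi^2_\nu/\nu)\|_{L^2}\leq C$ for all $\nu\geq1$, and
$$
\sum_{j=1}^N\log\frac{rw}{rw-j+1}\leq\log\frac{N^N}{N!}\leq N.
$$
So $\|D(W)\|_{L^2}\leq CN$. Parts (1) and (5) of Lemma~\ref{lem:loss} now give $\|D(\widehat\Sigma_1)\|_{L^2}\leq CN$.
\end{proof}

This proves Proposition~\ref{prop:pilot} whenever $k_\fs\geq cN^2$.

\subsection{Hermitian forms of unbalanced signature}
It remains to treat $J={\rm diag}(I_p,-I_q)$ with $1\leq q\leq N/1000$, where we need an error of order $q$. Put $Q=\sum_jY_j^\dag JY_j$, and keep the notation $Y=[Y_1\ \cdots\ Y_r]$.

\begin{lemma}\label{lem:good}
There is an event $\mathcal E$ of probability at least $1-Ce^{-cN}$ on which:
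\begin{enumerate}
\item $\|Y\|_{\rm op}\leq C\sqrt N$;
\item $\frac12drN\,I\preceq Q\preceq2drN\,I$;
\item $\|Y^\dag x\|\geq c\sqrt N\,\|x\|$ whenever $x^\dag Jx=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be a standard Gaussian $a\times a'$ matrix over $\F$. Each of the $d$ real components of $Pv$ is obtained by applying a real standard Gaussian $a\times da'$ matrix to $v$. The bounds on extreme singular values in \cite[Theorem II.13]{DS} therefore show that, outside an event of probability $Ce^{-cN}$,
\begin{equation}\label{eq:sv}
\big|\,d^{-1/2}\|Pv\|-\sqrt a\,\big|\leq2\sqrt{a'}+0.01\sqrt N\qquad\text{for all unit vectors }v.
\end{equation}
Since $rw\leq2N$, this gives (1). Next, $Q=P_+^\dag P_+-P_-^\dag P_-$ for standard Gaussian matrices of sizes $rp\times w$ and $rq\times w$. As $2\sqrt w+0.01\sqrt N\leq0.17\sqrt{rN}$, we also get (2).

For (3), let $Y^\circ$ consist of the first $N$ columns of $Y$. Let $P_1$ and $P_2$ consist of its first $p$ and last $q$ rows. The singular values of $Y^\circ/\sqrt{dN}$ have limiting density $\frac1\pi\sqrt{4-x^2}$ on $[0,2]$, for each of the three choices of $\F$ \cite[Chapter 3]{Forrester}. This density gives mass more than $0.057$ to $[0,0.09]$. Apply Gaussian concentration to the average, over the singular values, of a Lipschitz cutoff between $0.09$ and $0.1$. It follows that at least $N/20$ of them are at most $0.1$, with probability at least $1-Ce^{-cN}$.

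Let $\Pi$ be the projection onto the span of eigenvectors for the $\lceil N/20\rceil$ smallest eigenvalues of $P_1^\dag P_1$. Since $P_1^\dag P_1\preceq(Y^\circ)^\dag Y^\circ$, on the event just described we have $\|\Pi P_1^\dag\|_{\rm op}\leq0.1\sqrt{dN}$. The matrix $P_2$ is independent of $\Pi$, so \eqref{eq:sv} applies to $\Pi P_2^\dag$. If $x=(u,v)$ satisfies $x^\dag Jx=0$, then $\|u\|=\|v\|$, and
$$
\|Y^\dag x\|\geq\|\Pi P_2^\dag v\|-\|\Pi P_1^\dag u\|\geq\sqrt{dN}\Big(\frac1{\sqrt{20}}-\frac2{\sqrt{1000}}-0.11\Big)\|v\|\geq0.05\sqrt{dN}\,\|v\|.
$$
This proves (3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot} in the remaining case]
When $Q$ is positive definite, put $S=\sum_jY_jQ^{-1}Y_j^\dag$. This matrix is positive definite, and \eqref{eq:action} replaces it by $gSg^\dag$. The function $\Theta\mapsto\Tr(\Theta S)$ on $\exp(\fs\cap\fp)|_U$ is proper and strictly convex along geodesics. Let $\Theta$ be its minimizer, and put $\widehat\Sigma_2=\Theta^{-1}$. Define
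$$
\widehat\Sigma=\begin{cases}\widehat\Sigma_2&\text{if $Q$ is positive definite and }D(\widehat\Sigma_1,\widehat\Sigma_2)\leq N^2,\\ \widehat\Sigma_1&\text{otherwise.}\end{cases}
$$
Both conditions are invariant under \eqref{eq:action}, so $\widehat\Sigma$ is equivariant.

The matrix $\log\Theta$ anticommutes with $J$. Its non-zero eigenvalues over $\F$ thus form at most $q$ pairs $\pm a_j$ with $a_j>0$. Orthonormal eigenvectors $x_j$ for the $a_j$ satisfy $x_j^\dag Jx_j=0$. The inequality $\Tr(\Theta S)\leq\Tr S$ gives
$$
\sum_j(e^{a_j}-1)\,x_j^\dag Sx_j\leq q\|S\|_{\rm op}.
$$
On $\mathcal E$ we have $x_j^\dag Sx_j\geq c\|S\|_{\rm op}$ by Lemma~\ref{lem:good}. Hence $D(\widehat\Sigma_2)\leq2d\sum_ja_j\leq Cq$ on $\mathcal E$.

Write $\delta=D(\widehat\Sigma_1)$. If $\mathcal E$ holds and $\widehat\Sigma\neq\widehat\Sigma_2$, then $N^2\leq2\delta+Cq$. So on $\mathcal E$ we have
$$
D(\widehat\Sigma)\leq Cq+\delta(2\delta+Cq)/N^2.
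$$
Outside $\mathcal E$ we have $D(\widehat\Sigma)\leq2N^2+2\delta$. Since $\E\,\delta^2\leq CN^2$ and $\mathcal E$ fails with probability at most $Ce^{-cN}$, we conclude that $\E\,D(\widehat\Sigma)\leq Cq\leq Ck_\fs/N$.
\end{proof}

\section{Estimation near the threshold}\label{sec:main}

In the first two subsections, the sample $Y$ has size
$$
b\geq b_0:=\max(\mlt_u+2,125).
$$
By Corollary~\ref{cor:kappa}, we have $\kappa\leq3b$.

\subsection{A penalized likelihood}
Let $\fs_1,\dots,\fs_h$ be the non-compact simple ideals with $1/\iota(\fs_i)>b/5-1$. There may be none. Proposition~\ref{prop:classical} applies to each of them, and gives data $U_i,N_i,w_i,w_i'$. Parts (1) and (3) of that proposition imply
\begin{equation}\label{eq:heavy}
N_i/w_i\geq\max(12,\,b/12),\qquad r_i:=\lceil N_i/w_i\rceil+1\leq\mlt_u+2\leq b.
\end{equation}

Let $\fp_i=\fs_i\cap\fp$, and let $\fp_0$ be the sum of the other terms in \eqref{eq:dec}. Put $\M_i=\exp(\fp_i)$ and $k_i=\dim\fp_i$. Then $\M$ is the Riemannian product of $\M_0,\dots,\M_h$, and we write $\Psi=\Psi_0\Psi_1\cdots\Psi_h$ accordingly. We have
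\begin{equation}\label{eq:parts}
\kappa(\fp_0)\leq b/5,\qquad\kappa(\fp_i)\leq N_i/w_i\leq b\quad(i\geq1),\qquad D(\Psi)\geq D(\Psi_0).
\end{equation}
The first bound is Lemma~\ref{lem:casimir}. The second follows from Example~\ref{ex:kron}, since a symmetric matrix $X$ acts on $U_i^*$ as $-X$. The third is Lemma~\ref{lem:loss}(4), because the semisimple algebra $\bigoplus_i\fs_i$ acts with trace zero on each eigenspace of $\Psi_0$.

Let $\widehat\Sigma_i$ be the estimator of Proposition~\ref{prop:pilot}, applied to the components in $U_i^{\oplus w_i}$ of the first $r_i$ samples. Define
$$
P(\Psi)=4b\sum_{i=1}^h(w_i+w_i')\,D\big(\Psi_i|_{U_i},\widehat\Sigma_i^{-1}\big),\qquad F(\Psi)=e^{\ell(\Psi)/2-P(\Psi)}.
$$

\begin{lemma}\label{lem:pen}
We have $\E\,P(I)\leq Ck$ and $\ \displaystyle\E\log\int_\M Fe^{bD/40}\leq Ck-\frac k2\log b$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:pilot} and \eqref{eq:heavy} give $\E\,P(I)\leq C\sum_ibw_ik_i/N_i\leq Ck$.

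Since $D(\Psi_i)=(w_i+w_i')D(\Psi_i|_{U_i})$, Lemma~\ref{lem:loss}(1) shows that
$$
P(\Psi)+P(I)\geq2b\sum_{i\geq1}D(\Psi_i).
$$
Using \eqref{eq:aff}, then \eqref{eq:parts}, and then Lemma~\ref{lem:vol} on each factor, we obtain
$$
\E\Big[e^{-P(I)}\int_\M Fe^{bD/40}\Big]\leq\int_{\M_0}e^{-9bD/40}\ \prod_{i\geq1}\int_{\M_i}e^{-2bD}\leq(160\pi/b)^{k/2}.
$$
The second claim follows from Jensen's inequality and the first claim.
\end{proof}

\subsection{Comparison along orbits}
The equivariance of the estimators $\widehat\Sigma_i$ lets us remove the penalty.

\begin{proposition}\label{prop:orbit}
We have
$$
-Ck-\frac k2\log b\ \leq\ \E\log\int_\M e^{\ell}\ \leq\ \E\Big[P(I)+\log\int_\M F\Big]\ \leq\ Ck-\frac k2\log b.
$$
\end{proposition}

\begin{proof}
The first inequality follows from $L\geq0$ in Lemma~\ref{lem:smooth}, with $\theta=1$, $\lambda=0$ and $\tau=1/(12b)$. The last follows from Lemma~\ref{lem:pen}.

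For the middle one, note that $G$ is unimodular, as its adjoint action preserves the non-degenerate trace form. Normalize Haar measure so that $g\mapsto g^\top g$ maps it to the volume on $\M$. Let $\gamma$ be the standard Gaussian density on $\Mat_{n,b}$, and put $\chi(g)=|\det g|^b$. Then
$$
e^{\ell(g^\top g)}=\chi(g)\,\gamma(gY)/\gamma(Y).
$$
Write $P_Y$ and $F_Y$ to show the dependence on the sample. The equivariance of $\widehat\Sigma_i$ and the invariance of $D$ give $P_Y(g^\top g)=P_{gY}(I)$. So the function $\varphi(Y)=\gamma(Y)^{1/2}e^{-P_Y(I)}$ satisfies
$$
\chi(g)^{1/2}\varphi(gY)=\gamma(Y)^{1/2}F_Y(g^\top g).
$$

Put $\Phi(Y)=\int_G\chi(g)^{1/2}\varphi(gY)\,dg$. Then $\Phi(gY)=\chi(g)^{-1/2}\Phi(Y)$. By the proof of Lemma~\ref{lem:pen}, $0<\Phi<\infty$ on an invariant set of full measure. On this set, $u=\varphi/\Phi$ satisfies
\begin{equation}\label{eq:u}
u(gY)=\frac{F_Y(g^\top g)}{\int_\M F_Y},\qquad\text{and hence}\qquad\int_Gu(gY)\,dg=1.
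\end{equation}
Substituting $Y'=gY$ and using unimodularity, we find
$$
\E\Big[u(Y)\int_\M e^\ell\Big]=\int\!\!\int_Gu(Y)\chi(g)\gamma(gY)\,dg\,dY=\int\gamma(Y')\int_Gu(g^{-1}Y')\,dg\,dY'=1.
$$
Jensen's inequality gives $\E\log\int_\M e^\ell\leq-\E\log u(Y)$. Finally, $-\log u(Y)=P(I)+\log\int_\M F$ by \eqref{eq:u}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
The lower bound follows from Proposition~\ref{prop:lower}, as $\kappa\leq3m$.

For the upper bound, take $b=m$, and draw $\widetilde\Psi$ from the probability density on $\M$ proportional to $F$. By \eqref{eq:u} this estimator is equivariant, so its risk can be computed at $\Psi_*=I$. Jensen's inequality gives
$$
\frac m{40}\,\E\big[D(\widetilde\Psi)\,\big|\,Y\big]\leq\log\int_\M Fe^{mD/40}-\log\int_\M F.
$$
By Lemma~\ref{lem:pen} and Proposition~\ref{prop:orbit}, the right side has expectation at most $Ck$.
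\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and (3)]
Now the sample has size $m>b_0$. Put $b=\max(b_0,\lceil m/2\rceil)$. Then $m/2\leq b<m$. Since $b_0\leq\mlt_u+124$, we also have $m-b\geq c\,(m-\mlt_u)$.

For $T\subseteq\{1,\dots,m\}$, let $\ell_T$ be the function $\ell$ formed from the samples indexed by $T$. For $|T|=b$, put
$$
H_T=\int_\M\exp\Big(\ell_T+\frac12\ell_{T^c}+\frac{m-b}4D\Big).
$$
By \eqref{eq:aff}, the conditional expectation of $H_T$ given the samples in $T$ is $\int_\M e^{\ell_T}$. So Jensen's inequality and Proposition~\ref{prop:orbit} give $\E\log H_T\leq Ck-\frac k2\log b$.

The average of $\ell_T+\frac12\ell_{T^c}$ over all such $T$ is $\theta\ell$, where $\theta=(m+b)/(2m)\in[\frac34,1]$. By H\"older's inequality, $\int_\M e^{\theta\ell+(m-b)D/4}$ is at most the geometric mean of the $H_T$. Therefore
$$
\E\log\int_\M e^{\theta\ell+(m-b)D/4}\leq Ck-\frac k2\log b.
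$$
Apply Lemma~\ref{lem:smooth} with $\lambda=(m-b)/4$ and $\tau=1/(12m)$. Since $\E\Tr(Y^\top\Omega Y)=mk$, we get
$$
\E\Big[\frac38\,\ell(\widehat\Psi)+\frac{m-b}4D(\widehat\Psi)\Big]\leq Ck+\frac k2\log\frac{12m}b+\frac k{12}\leq Ck.
$$
Both terms on the left are non-negative, so both statements follow.
\end{proof}

\section{Models that attain the bound}\label{sec:sharp}

Near its threshold, the model of two proportional covariance matrices contains little information about the constant of proportionality. We tie this constant to a parameter whose MLE is biased by many nuisance parameters, in the manner of Neyman and Scott \cite{NS}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $j$ be a large integer, and put
$$
N=2t-1,\qquad R=tj,\qquad q=600(m-t)j.
$$
Let $\M$ consist of the block diagonal matrices
$$
e^h\Theta\ \oplus\ e^{-h}\Theta\ \oplus\ e^x\Theta_1\oplus\dots\oplus e^x\Theta_q\ \oplus\ e^yI_{tq},\qquad h=R(x-y),
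$$
where $x,y\in\R$, $\Theta\in\PD_N$, and $\Theta_i\in\PD_t$ with $\det\Theta_i=1$. Since $R$ is an integer, this is a Gaussian group model. For large $j$, its dimension satisfies $k\leq qt^2$.

We first check that $\mlt_u=t$. A sample of size less than $t$ is fixed by an unbounded subgroup of a factor ${\rm SL}_t$, so $\mlt_u\geq t$. In the other direction, $\M$ is a closed totally geodesic submanifold of the product of $\PD_t^q\times\R_{>0}$ with the model of two proportional $N\times N$ matrices. The latter has threshold $\lceil N/2\rceil=t$ by \cite[Theorem 1.5]{DM}. With at least $t$ samples, the log-likelihood on the product thus almost surely has a unique maximizer. Being geodesically concave, it then has compact superlevel sets. So it has a maximizer on $\M$, which is unique as in Lemma~\ref{lem:exist}.

Now take $m$ samples with $\Psi_*=I$. Let $S_+,S_-,S_1,\dots,S_q,S_0$ be the diagonal blocks of $YY^\top$, in the order above. Maximizing over $\Theta$ and the $\Theta_i$ leaves, up to a constant,
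$$
f\big(R(x-y)\big)+\frac{mtq}2\big(x-e^x\delta\big)+\frac{mtq}2\big(y-e^y\sigma\big),
$$
where
$$
f(h)=-m\log\det(e^hS_++e^{-h}S_-),\qquad\delta=\frac1q\sum_{i=1}^q\det(S_i/m)^{1/t},\qquad\sigma=\frac{\Tr S_0}{mtq}.
$$
By the Cauchy--Binet formula, the determinant in $f$ is a non-negative combination of the functions $e^{(2i-N)h}$ with $N-m\leq i\leq m$. Hence $|f'|\leq m(2m-N)\leq3m(m-t)$. At the MLE, the equations for $x$ and $y$ therefore give
$$
|1-e^x\delta|,\ |1-e^y\sigma|\ \leq\ \frac{6R(m-t)}{tq}=\frac1{100}.
$$

Let $j\to\infty$. In probability, $\sigma$ tends to $1$, and $\delta$ tends to
$$
\E\det(S_1/m)^{1/t}\leq\prod_{i=0}^{t-1}\Big(1-\frac im\Big)^{1/t}\leq1-\frac{t-1}{2m}\leq\frac56.
$$
So $x-y\geq1/7$, and $h\geq R/7$, with probability tending to one. By convexity of $\log\cosh$, the first two blocks contribute at least $4N\log\cosh(h/2)$ to the loss. On the above event, and for large $j$, this gives
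$$
D(\widehat\Psi)\geq\frac{NR}4\geq\frac{t^2j}4\geq\frac k{2400(m-t)}.
$$
Taking expectations proves the theorem.
\end{proof}

\begin{remark}\label{rem:FR}
Fix $t$ and $m$ in this construction. Then $k$ grows linearly in $j$, while $\|\log\widehat\Psi\|^2\geq2Nh^2$ is at least of order $j^2$ with probability tending to one. So Theorem~\ref{thm:main}(3) becomes false if $D$ is replaced by the squared Fisher--Rao distance.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AKRS} C.~Am\'endola, K.~Kohn, P.~Reichenbach and A.~Seigal, {\it Invariant theory and scaling algorithms for maximum likelihood estimation}, SIAM J. Appl. Algebra Geom.~{\bf 5} (2021), 304--337.

\bibitem{AVE} E.~M.~Andreev, E.~B.~Vinberg and A.~G.~Elashvili, {\it Orbits of greatest dimension in semi-simple linear Lie groups}, Funct. Anal. Appl.~{\bf 1} (1967), 257--261.

\bibitem{BP} J.~O.~Berger and L.~R.~Pericchi, {\it The intrinsic Bayes factor for model selection and prediction}, J. Amer. Statist. Assoc.~{\bf 91} (1996), 109--122.

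\bibitem{Buchholz} A.~Buchholz, {\it Operator Khintchine inequality in non-commutative probability}, Math. Ann.~{\bf 319} (2001), 1--16.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, {\it Local operator theory, random matrices and Banach spaces}, Handbook of the geometry of Banach spaces, Vol.~I, North-Holland, 2001, 317--366.

\bibitem{DM} H.~Derksen and V.~Makam, {\it Maximum likelihood estimation for matrix normal models via quiver representations}, SIAM J. Appl. Algebra Geom.~{\bf 5} (2021), 338--365; {\tt arXiv:2007.10206}.

\bibitem{DMW} H.~Derksen, V.~Makam and M.~Walter, {\it Maximum likelihood estimation for tensor normal models via castling transforms}, Forum Math. Sigma~{\bf 10} (2022), e50.

\bibitem{DKH} M.~Drton, S.~Kuriki and P.~Hoff, {\it Existence and uniqueness of the Kronecker covariance MLE}, Ann. Statist.~{\bf 49} (2021), 2721--2754.

\bibitem{Eaton} M.~L.~Eaton, {\it Group invariance applications in statistics}, Institute of Mathematical Statistics, 1989.

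\bibitem{Forrester} P.~J.~Forrester, {\it Log-gases and random matrices}, Princeton University Press, 2010.

\bibitem{FM} C.~Franks and V.~Makam, {\it iPCA and stability of star quivers}, {\tt arXiv:2302.09658}, 2023.

\bibitem{FORW} C.~Franks, R.~Oliveira, A.~Ramachandran and M.~Walter, {\it Near optimal sample complexity for matrix and tensor normal models via geodesic convexity}, Ann. Statist.~{\bf 54} (2026), 93--119.

\bibitem{HC} H.~He and G.~Cheng, {\it Tensor-normal maximum likelihood estimation at the operator-norm sample threshold}, {\tt arXiv:2608.10488}, 2026.

\bibitem{Helgason} S.~Helgason, {\it Differential geometry, Lie groups, and symmetric spaces}, Academic Press, 1978.

\bibitem{IH} I.~A.~Ibragimov and R.~Z.~Has'minskii, {\it Statistical estimation: asymptotic theory}, Springer, 1981.

\bibitem{NS} J.~Neyman and E.~L.~Scott, {\it Consistent estimates based on partially consistent observations}, Econometrica~{\bf 16} (1948), 1--32.

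\bibitem{SK} M.~Sato and T.~Kimura, {\it A classification of irreducible prehomogeneous vector spaces and their relative invariants}, Nagoya Math. J.~{\bf 65} (1977), 1--155.

\bibitem{Sra} S.~Sra, {\it Positive definite matrices and the S-divergence}, Proc. Amer. Math. Soc.~{\bf 144} (2016), 2787--2797.

\bibitem{Wiesel} A.~Wiesel, {\it Geodesic convexity and covariance estimation}, IEEE Trans. Signal Process.~{\bf 60} (2012), 6182--6189.

\bibitem{Zhang} T.~Zhang, {\it From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation}, Ann. Statist.~{\bf 34} (2006), 2180--2210.

\end{thebibliography}
\end{document}
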